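# The cost of limiting increments in nonmonotone trust region algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonmonotone algorithms are motivated by the slow progress of monotone ones in narrow curved valleys. We prove that this advantage is real and determine how large the increments of the objective must be to obtain it. For valleys of stiffness $K$ and a fixed tolerance, the best monotone trust region algorithm needs $\Theta(K^{1/3})$ iterations, whereas a nonmonotone one needs only $\Theta(\log\log K)$. More generally, we find the optimal complexity, jointly in $K$, $H$ and the tolerance, of deterministic methods that never rise more than $H$ above their best value. The lower bounds allow derivatives of every order. They also show that averaged reference values, and safeguards against sudden increments, can cause an exponential slowdown.

## 1 Introduction

We are concerned with the large-scale unconstrained problem
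$$\min_{x\in\mathbb R^n} f(x).\tag{1}$$
Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A trust region algorithm obtains its step $d_k$ from
$$\min\ m_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad\|d\|\le\delta_k .\tag{2}$$
For a fixed $c_*>0$, the predicted reduction must satisfy
$$\mathrm{pred}_k:=m_k(0)-m_k(d_k)\ge c_*\|g_k\|\min\{\delta_k,\|g_k\|/\|B_k\|\}.\tag{3}$$
The step is accepted if
$$C_k-f(x_k+d_k)\ge\mu\,\mathrm{pred}_k,\tag{4}$$
where $\mu\in(0,1)$. The choice $C_k=f_k$ gives a monotone algorithm.

Monotone algorithms have long been observed to creep along curved valleys. Grippo, Lampariello and Lucidi [12] therefore introduced the max rule
$$C_k=f_{l_k}:=\max_{0\le j\le\min\{k,N\}}f_{k-j},\tag{5}$$
which Deng, Xiao and Zhou [7] carried over to trust regions. Since a maximum can ignore a good recent value, Zhang and Hager [18] proposed an average,
$$C_0=f_0,\qquad C_{k+1}=\eta_kC_k+(1-\eta_k)f_{k+1},\tag{6}$$
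and Ahookhosh and Amini [1] proposed
$$C_k=\eta_kf_{l_k}+(1-\eta_k)f_k.\tag{7}$$
We take $N\ge1$ and $0\le\eta_k\le\eta<1$.

Kamandi and Amini [14] observed that such rules can permit very large increments, and designed the NATR algorithm to prevent them. It uses
$$W_k=\max_{0\le j\le n_k}f_{k-j},\qquad n_k=\begin{cases}0&\text{if }k=0\text{ or }f_{l_k}-f_k>\nu|f_k|,\\ \min\{n_{k-1}+1,\bar N\}&\text{otherwise,}\end{cases}\tag{8}$$
and sets $C_k$ to $W_k$ or $f_k$. As in their experiments, we take $\bar N\le N$.

Existing complexity theory does not say which of these choices is right. The bounds for nonmonotone methods in [4, 8, 11] recover the orders known for monotone ones, and Ding, Tran and Vicente [8] ask for classes of curved valleys on which nonmonotone acceptance has a provable advantage. Jarre [13] showed that piecewise linear descent paths in a Chebyshev–Rosenbrock valley need exponentially many segments. That is a bound on paths, and it does not separate classes of algorithms. For quadratic penalty functions with weight $K$, the analysis of Goyens and Grapiglia [10] gives $\tilde O(K^{1/2}\epsilon^{-3/2})$ second-order evaluations from a nearly feasible start.

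In this paper we answer the question for valleys of the form
$$f=\varphi+K\psi .$$
Here $\varphi$ is a bounded smooth function, and $\psi\ge0$ has a Lipschitz Hessian and satisfies an error bound with respect to its zero set, the *floor*. The precise assumptions are in Section 3. Methods have access only to $f$, and must find an iterate with $\|g_k\|\le\epsilon$. The valley is narrow in the sense that $K\ge K_0\epsilon^{-2}$ for a constant $K_0$. Put
$$\ell=\log_2\frac{\log K}{\log(1/\epsilon)}\ge1 .$$
A method has *increments at most $H$* if $f_j\le f_k+H$ for all $j>k$. Theorems 1 and 2 give the following results for deterministic methods in large dimension.

| Restriction on the method | Best worst-case number of iterations |
|---|---|
| Increments at most $H$, with $H\ge2$ | $\Theta\big(\epsilon^{-1}(K/H)^{1/4}+\epsilon^{-2}\ell\big)$ |
| Monotone trust region, $\Vert B_k\Vert=O(K)$ | $\Theta(K^{1/3}\epsilon^{-4/3})$ |
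| Safeguard (8), fixed $\nu$ | $\Omega(\epsilon^{-1}K^{1/4})$ |
| Rule (6) or (7), fixed $\eta$ and $N$ | $\Omega\big(\epsilon^{-1}\min\{K^{1/4},e^{c/\epsilon^2}\}\big)$ |
| Rule (5), $N\ge C\epsilon^{-2}\ell$, $f_0\ge\max\{2,\epsilon^4K\}$ | $\Theta(\epsilon^{-2}\ell)$ |

The lower bounds hold whether the method starts on the floor or high on the wall, so the rows can be compared directly. For $K=e^{1/\epsilon^2}$, the last row is $\Theta(\epsilon^{-2}\log(1/\epsilon))$, while the three rows above it are exponential in $\epsilon^{-2}$. By the first row, a method of optimal complexity must make increments of order at least $K\epsilon^4/\ell^4$ on some problems, whenever this quantity is large.

Section 2 describes the algorithm that attains the upper bounds, and Section 3 analyzes it. Section 4 proves the lower bounds. Section 5 concludes.

## 2 The new algorithm

A tangential step of length $h$ leaves a curved floor by about $h^2$, and so raises $f$ by about $Kh^4$. The algorithm accepts this increase and then returns to the floor at a quadratic rate.

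Let $d(x,\delta)$ be a global solution of (2) at $x$, with the exact Hessian and radius $\delta$. Define
$$\delta(x)=\min\{4\Lambda\|\nabla f(x)\|/K,\ \bar\delta\},$$
where $\Lambda$ is the constant in the assumptions of Section 3. We call $d(x,\delta(x))$ the *short step*. For a fixed radius $s$, we call $d(x,s)$ the *long step*. If a long step would rise too high, it is carried out in $M$ pieces.

---

**(VTR) Valley trust-region algorithm**

**Input:** $x_0$, $K$, $\Lambda$, $\epsilon$, radii $\bar\delta$ and $s$, and an integer $M\ge1$.

**Begin**

- $x\leftarrow x_0$.
- **While** $\|\nabla f(x)\|>\epsilon$
  - $d\leftarrow d(x,\delta(x))$.
  - **If** $\|\nabla f(x)\|>6\Lambda$ or $\|\nabla f(x)+\nabla^2f(x)d\|\le\epsilon/2$, set $x\leftarrow x+d$.
  - **Else** set $v\leftarrow d(x,s)/M$ and repeat $M$ times:
    - $q\leftarrow x+v$; $\ p\leftarrow q+d(q,\delta(q))$;
    - $v\leftarrow p-x$; $\ x\leftarrow p$.
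- **End While**

**End**

---

Every point at which derivatives are evaluated, including each $q$ and $p$, counts as an iterate. We also stop if one of these has gradient norm at most $\epsilon$, which can only shorten the run. For $M=1$, every step solves (2). No shrinking loop is needed, because we will show that these steps pass the test (4).

Radii proportional to the gradient norm are common in adaptive methods [19]. The extrapolation used for $M>1$ is the ravine step of Gelfand and Tsetlin [9]. Long steps followed by corrections also appear in the watchdog technique [5] and in [6].

## 3 Convergence properties

Fix $\Lambda\ge2$. We make the following assumptions on $\mathbb R^n$.

**(H1)** $\varphi\in C^2$, $\ 0\le\varphi\le1$, $\ \|\nabla\varphi\|\le\Lambda$ and $\|\nabla^2\varphi\|\le\Lambda$.

**(H2)** $\psi\in C^2$, $\ \psi\ge0$, and $\mathcal M=\{\psi=0\}$ is nonempty. The Hessian of $\psi$ has norm at most $\Lambda$ and is $\Lambda$-Lipschitz. Moreover,
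$$r(x):=\operatorname{dist}(x,\mathcal M)\le\Lambda\|\nabla\psi(x)\|.$$

Up to normalization, these are global versions of properties that Rosenbrock's function and regular quadratic penalty functions have near a compact piece of the floor. We assume $\psi(x_0)\le1$ and $0<\epsilon\le1/2$. With $h=s/M$, we also assume
$$K\ge K_0\epsilon^{-2},\qquad s\le c_0\epsilon,\qquad Kh^2\ge1.\tag{9}$$
In this section all constants depend only on $\Lambda$, and $C$ may change from line to line. We first choose $\bar\delta$ small, then $c_0$ small, and finally $K_0$ large.

At a point $x$, write $g=\nabla f(x)$, $B=\nabla^2f(x)$ and $r=r(x)$. Since $\nabla\psi=0$ on $\mathcal M$,
$$\psi(x)\le\tfrac12\Lambda r^2,\qquad Kr\le\Lambda(\|g\|+\Lambda),\qquad\|g\|\le\Lambda(Kr+1).\tag{10}$$

We use two standard facts about $d=d(x,\delta)$ [16, Theorem 4.1 and Lemma 4.3]. It satisfies (3) with $c_*=1/2$, and there is $\lambda\ge0$ with
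$$(B+\lambda I)d=-g,\qquad\lambda(\delta-\|d\|)=0.\tag{11}$$

Let $\bar x$ be a nearest point of $\mathcal M$ to $x$. Put $A=\nabla^2\psi(\bar x)\succeq0$ and $E=B-KA$, and let $P$ be the orthogonal projector onto $\ker A$. The first lemma separates tangential and normal directions. Its eigenvalue bound is known [17], and we include the short argument.

**Lemma 1.** The nonzero eigenvalues of $A$ are at least $1/\Lambda$. Moreover,
$$\|E\|\le C(1+\|g\|),\qquad\|P(g-\nabla\varphi(x))\|\le C(1+\|g\|^2)/K,$$
$$\|(I-P)d(x,\delta)\|\le\Lambda(\|g\|+\|E\|\delta)/K .$$

*Proof.* Let $Av=\alpha v$ with $\alpha>0$ and $\|v\|=1$. For $t>0$, let $z_t\in\mathcal M$ be nearest to $\bar x+tv$, so that $\|z_t-\bar x\|\le2t$. From $0=\nabla\psi(z_t)=A(z_t-\bar x)+O(t^2)$ we get $v^T(z_t-\bar x)=O(t^2)$. Hence
$$t-O(t^2)\le r(\bar x+tv)\le\Lambda\|\nabla\psi(\bar x+tv)\|=\Lambda\alpha t+O(t^2),$$
and $\alpha\ge1/\Lambda$.

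Next, $\|E\|\le\Lambda+\Lambda Kr$ and $\|P\nabla\psi(x)\|\le\Lambda r^2/2$. Together with (10), these give the first two estimates. The third follows from (11), which implies $(KA+\lambda I)(I-P)d=-(I-P)(g+Ed)$. $\square$

Call $x$ a *near point* if $\|g\|\le\bar\delta K/(4\Lambda)$, and a *base point* if $\|g\|\le6\Lambda$. Base points are near when $K_0$ is large.

**Lemma 2.** Let $d$ be the short step at $x$ and let $g^+=\nabla f(x+d)$. Then
$$f(x)-f(x+d)\ge\tfrac12\mathrm{pred}\ge K\delta(x)^2/C.\tag{12}$$
If $x$ is near, then
$$\|g+Bd\|\le2\|P\nabla\varphi(x)\|+C\frac{1+\|g\|^2}{K},\qquad\|g^+-g-Bd\|\le C\frac{1+\|g\|^2}{K}.\tag{13}$$
In that case there is also a constant $D_1\ge1$, independent of $\bar\delta$, such that
$$\|g^+\|\le\max\{6\Lambda,\ D_1\|g\|^2/K\}.\tag{14}$$

*Proof.* Write $\delta=\delta(x)$. We have $\|B\|\le2\Lambda K$ and $\|g\|\ge K\delta/(4\Lambda)$, so (3) gives $\mathrm{pred}\ge K\delta^2/(64\Lambda^3)$. The model error is at most $\Lambda K\delta^3/6+\Lambda\delta^2$. This is at most $\mathrm{pred}/2$ for small $\bar\delta$ and large $K_0$, which proves (12).

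At a near point, $\delta=4\Lambda\|g\|/K$ and $\|E\|/K\le C(\bar\delta+1/K)\le1/(4\Lambda)$. Lemma 1 then gives $\|(I-P)d\|\le\delta/2$.

If $\lambda=0$ in (11), then $g+Bd=0$. Otherwise $\|d\|=\delta$, so $\|Pd\|\ge\delta/2$. Since $\lambda Pd=-P(g+Ed)$,
$$\|g+Bd\|=\lambda\delta\le2\|Pg\|+2\|E\|\delta .$$
Lemma 1 now gives the first part of (13). The second part follows from $\|g^+-g-Bd\|\le\Lambda K\delta^2/2+2\Lambda\delta$. Adding them yields $\|g^+\|\le3\Lambda+C\|g\|^2/K$, and (14) follows. $\square$

We take $\bar\delta\le2\Lambda/D_1$, so that $u:=D_1\|g\|/K\le1/2$ at near points. By (14), a short step from a near point either reaches a base point or replaces $u$ by at most $u^2$. At a point that is not a base point, $u>1/K$. Therefore short steps from a near point that is not a base point reach a base point in at most
$$1+\log_2\frac{\log K}{\log(1/u)}\tag{15}$$
iterations, and their total length is at most $8\Lambda\|g\|/K$.

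The next two lemmas describe the Else branch.

**Lemma 3.** Suppose that the Else branch is entered at $x$, and let $d=d(x,s)$. Then $\|(I-P)d\|\le C/K$ and
$$s\epsilon/16\le\mathrm{pred}\le-\nabla\varphi(x)^Td+Cs^2 .$$

*Proof.* Since $x$ is a base point, Lemma 1 gives the first claim, as well as $\|E\|\le C$ and $\|P(g-\nabla\varphi(x))\|\le C/K$. The branching test and (13) imply $\|P\nabla\varphi(x)\|\ge\epsilon/8$.

The vector $-sP\nabla\varphi(x)/\|P\nabla\varphi(x)\|$ is feasible for (2) and lies in $\ker A$. Comparing $d$ with it and using (9), we obtain
$$\mathrm{pred}\ge s\epsilon/8-Cs/K-Cs^2\ge s\epsilon/16 .$$
On the other hand, $A\succeq0$ gives $\mathrm{pred}\le-g^Td+Cs^2$. Splitting $d$ into $Pd$ and $(I-P)d$ shows that $|(g-\nabla\varphi(x))^Td|\le C/K\le Cs^2$. $\square$

**Lemma 4.** Suppose that the Else branch is entered at $x$. Unless the algorithm stops, the outer loop reaches a base point $x'$ after at most
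$$2M+1+\log_2\frac{\log K}{\log(1/h)}$$
iterations. All these iterates satisfy $r\le Ch^2$, and $\varphi(x')\le\varphi(x)-s\epsilon/32$.

*Proof.* Consider first any point $q$ with $r(q)\le h$. By (9) and (10), $\|\nabla f(q)\|\le2\Lambda Kh$, so $q$ is near. By (10) and (14), its short step ends at a point $p$ with
$$r(p)\le D_2h^2,\qquad\|p-q\|\le4\Lambda^2(r(q)+h^2).\tag{16}$$
We enlarge the constant $D_2$ so that base points also satisfy $r\le D_2h^2$.

Let $q_j,p_j$ be the points of the inner loop, and let $d=d(x,s)$. Put $p_0=x$, $v_0=d/M$ and $v_j=p_j-p_{j-1}$. Then $q_{j+1}=p_j+v_j$ and $v_j-v_{j-1}=p_j-q_j$. By (H2) and Lemma 3,
$$r(q_1)\le\Lambda\|A(q_1-\bar x)\|+\tfrac12\Lambda^2\|q_1-\bar x\|^2\le C(1/K+h^2).$$

Now suppose that $r(p_{j-1}),r(p_j)\le D_2h^2$ and $\|v_j\|\le2h$. The Lipschitz continuity of $\nabla^2\psi$ gives
$$\|\nabla\psi(q_{j+1})-2\nabla\psi(p_j)+\nabla\psi(p_{j-1})\|\le4\Lambda h^2,$$
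so $r(q_{j+1})\le\Lambda^2(3D_2+4)h^2$.

In both cases $r(q)\le Ch^2\le h$. Thus (16) applies and gives $\|p-q\|\le D_3h^2$, with $D_3$ independent of $j$. It follows that
$$\|v_j-d/M\|\le jD_3h^2\le D_3sh\le h .$$
This preserves $\|v_j\|\le2h$, so by induction the estimates hold for all $j\le M$. Summing them gives $\|p_M-x-d\|\le D_3s^2$.

If $p_M$ is not a base point, apply (15) with $u\le Ch^2\le h$. This gives the iteration count, and the remaining steps have total length at most $Ch^2$. Hence $r\le Ch^2$ throughout, and $\|x'-x-d\|\le Cs^2$. By (H1), Lemma 3 and (9),
$$\varphi(x')\le\varphi(x)+\nabla\varphi(x)^Td+Cs^2\le\varphi(x)-s\epsilon/32.\qquad\square$$

We can now state the upper bounds.

**Theorem 1.** There are constants $c,C,K_0>0$, depending only on $\Lambda$, with the following property. Suppose that (H1) and (H2) hold, $\psi(x_0)\le1$, $0<\epsilon\le1/2$, $K\ge K_0\epsilon^{-2}$, $\mu\le1/2$ and $H\ge2$. Then VTR stops after $T$ iterations, where:

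**(a)** For $M=1$ and $s=c(\epsilon/K)^{1/3}$, every step passes (4) with $C_k=f_k$, and
$$T\le CK^{1/3}\epsilon^{-4/3}.$$

**(b)** For $M=1$ and $s=c\min\{\epsilon,(H/K)^{1/4}\}$, every step passes (4) with any $C_k\ge\max\{f_k,H\}$, and
$$T\le C\big(\epsilon^{-1}(K/H)^{1/4}+\epsilon^{-2}\big)\ell .$$

**(c)** For $s=c\epsilon$ and $M=\lceil\epsilon(K/H)^{1/4}\rceil$,
$$T\le C\big(\epsilon^{-1}(K/H)^{1/4}+\epsilon^{-2}\ell\big).$$

In (b) and (c), the values $f_k$ decrease until the first base point and are at most $H$ from then on. In particular, the increments are at most $H$.

*Proof.* In (a), $Kh^2=c^2(K\epsilon^2)^{1/3}$. In (b) and (c),
$$\tfrac c2\min\{\epsilon,(H/K)^{1/4}\}\le h\le c\min\{\epsilon,(H/K)^{1/4}\}.$$
So (9) holds in each case if $c\le c_0$ and $K_0$ is large.

Since $f\ge0$ and $f_0\le K+1$, (12) shows that a near point is reached in at most $C$ steps. By (15), a base point follows within $1+\log_2\log_2K$ further steps. By Lemma 4 and $0\le\varphi\le1$, at most $32/(s\epsilon)$ cycles of the kind described there are completed. If the If branch is taken at a base point, (13) gives $\|g^+\|\le\epsilon/2+C/K\le\epsilon$, and the algorithm stops. Therefore
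$$T\le C+\log_2\log_2K+\frac{C}{s\epsilon}\Big(M+\log_2\frac{\log K}{\log(1/h)}\Big).$$
The last logarithm is at most $\ell$, and in (a) it is at most $\log_23$. Also $\log_2\log_2K\le\ell+1/\epsilon$. This proves the three counts.

Short steps pass (4) by (12). For a long step in (a), Lemmas 3 and 4 and (10) give
$$f(x)-f(x+d)\ge\mathrm{pred}-C(s^2+Ks^4)\ge\mathrm{pred}-C(c+c^3)s\epsilon\ge\tfrac12\mathrm{pred}$$
when $c$ is small.

In (b) and (c), from the first base point on, $f_k\le1+CKh^4\le1+H/4\le H$. A long step in (b) has $\mathrm{pred}\le Cs\le1/2\le H-(1+H/4)$, so it passes (4). $\square$

If $f_0\ge\max\{2,\epsilon^4K\}$, apply (b) with $H=f_0$. Then $f_k\le f_0$ for all $k$, so rule (5) gives $C_k=f_0$ for $k\le N$. With $N\ge C\epsilon^{-2}\ell$ it accepts every step. This is the upper bound in the last row of the table.

## 4 Lower bounds

A *method* is now any deterministic procedure that makes two kinds of queries. At a *trial point* it receives the value of $f$. At an *iterate* it receives the value and all derivatives of $f$. Its first query is the iterate $x_0$. Acceptance rules restrict only the iterates, so trial points may be arbitrarily high.

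We allow $Q$ queries in total, where $Q$ is arbitrary, and take $n\ge2Q+n_*$ with $n_*$ depending only on $K$ and $\epsilon$. Some such relation is needed, because $n$ trial points can approximate a gradient. We count only iterates, so the bounds also hold for the total number of queries.

The hard function has three components:

- The function $\varphi$ is a chain of links followed by a long ramp. The chain adapts the one of Carmon, Duchi, Hinder and Sidford [3].
- The floor bends in hidden directions after each link and all along the ramp.
- A mask cancels the slope of the next link unless the iterate is low. This prevents a method from learning the way while it stays high on the wall.

The directions are chosen by a resisting oracle [15]. Doubly logarithmic lower bounds are known for strongly convex problems [2].

Fix nondecreasing $C^\infty$ functions $S$ and $\theta$. Let $S=0$ on $(-\infty,1/4]$ and $S=1$ on $[3/4,\infty)$. Let $\theta$ be odd and constant on $[3,\infty)$, with $|\theta|\le2$ and $\theta(t)=t$ for $|t|\le1$.

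Let $\kappa\le1/16$ be a small absolute constant. For $\epsilon\le\epsilon_0:=\kappa/8$ and $K\ge\epsilon^{-2}$, put
$$b=2\epsilon/\kappa,\qquad m=\lfloor b^{-2}\rfloor,\qquad w=K^{-1/2},\qquad a_0=b,\qquad a_l=\kappa a_{l-1}^2 .$$
Let $L\ge0$ be the largest index with $a_L\ge2w$. Since $(2\epsilon)^{2^{L+1}}=\kappa a_{L+1}<w$, we have $L+2>\ell$ and hence $L+1\ge\ell/2$. A further parameter $h\in[1/K,1]$ will be chosen later.

Split $x=(\xi,y)$ into blocks of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For orthonormal vectors $u_i$ in the first block and orthonormal vectors $v_{i,l},e_j$ in the second, set
$$t_i=u_i^T\xi\ \ (1\le i\le m),\qquad y_{i,l}=v_{i,l}^Ty\ \ (1\le i<m,\ 1\le l\le L),\qquad z_j=e_j^Ty\ \ \big(1\le j\le\tfrac1{bh}\big).$$
With $t_0=b$ and $\Gamma(t,t')=S(-t)(2-\theta(t'))-S(t)(2+\theta(t'))$, define
$$\varphi=\tfrac12+\kappa b^2\sum_{i=1}^m\Gamma(t_{i-1}/b,\,t_i/b)+\kappa\big[b^2\theta(t_m/b)-\theta(bt_m)\big].\tag{17}$$

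Put $\sigma_i=S(4|t_i|/b)$. Each coordinate $\zeta$ among the $y_{i,l}$ and $z_j$ has a scale $\alpha$ and a switch $\sigma$:

| $\zeta$ | scale $\alpha$ | switch $\sigma$ |
|---|---|---|
| $y_{i,1}$ | $b$ | $\sigma_i$ |
| $y_{i,l}$, $l\ge2$ | $a_{l-1}$ | $S(y_{i,l-1}/a_{l-1})$ |
| $z_j$ | $h$ | $S(\lvert t_m\rvert/h-j+1)$ |

Define
$$\psi_0=\tfrac12\|y\|^2+\sum_\zeta\Big(\tfrac12\kappa^2\alpha^4\sigma^2-\kappa\alpha^3\sigma\,\theta(\zeta/\alpha)\Big),\tag{18}$$
$$\Pi=\kappa bw\,S(K\psi_0)\sum_{i=1}^mS(|t_{i-1}|/b)\,\chi_i\,\theta(t_i/w),\qquad\chi_i=1-S(\sigma_i^2+\dots+\sigma_m^2).\tag{19}$$
Finally, let $\psi=\psi_0+\Pi/K$ and $f=\varphi+K\psi$. All these functions are $C^\infty$.

Let $\gamma(\xi)$ be the vector in the span of the $v_{i,l}$ and $e_j$ whose coordinates satisfy $\zeta=\kappa\alpha^2\sigma$. These equations determine it recursively in $l$. Write $\rho=\|y-\gamma(\xi)\|$.

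**Lemma 5.** For small enough $\kappa$, assumptions (H1) and (H2) hold with $\Lambda=2$, and
$$\min\{\psi_0,\psi\}\ge\tfrac38\rho^2,\qquad\|\nabla f\|\ge\tfrac34K\rho .\tag{20}$$
Moreover, $K\psi_0\le1$ implies $f\le3$, and $|t_m|\le1/b$ implies $\|\nabla f\|>\epsilon$.

*Proof.* Here $C$ is absolute and independent of $\kappa$. We use the following observation. Suppose a function is locally a sum of terms that each depend on at most two orthonormal coordinates, and each coordinate occurs in at most two terms. Then, for $q=2,3$, its $q$th derivative has norm at most $C$ times the largest $q$th partial derivative of a term. This follows from $\sum_i|d_i|^q\le\|d\|^q$.

*The function $\varphi$.* We have $|\varphi-\frac12|\le8\kappa$ and $\|\nabla\varphi\|\le C\kappa b\sqrt m\le C\kappa$. The observation gives $\|\nabla^2\varphi\|\le C\kappa$. So (H1) holds.

*The function $\psi_0$.* Each summand in (18) has $q$th derivatives bounded by $C\kappa\alpha^{3-q}$. Near any point, at most one of the switches of the $z_j$ is nonconstant. Hence the observation applies, and the second and third derivatives of $\psi_0-\frac12\|y\|^2$ have norm at most $C\kappa\le1/8$.

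Near the graph of $\gamma$ we have $|\zeta|<\alpha$ for every $\zeta$. There,
$$\psi_0=\tfrac12\|y_\perp\|^2+\tfrac12\sum_\zeta(\zeta-\kappa\alpha^2\sigma)^2,$$
where $y_\perp$ is the part of $y$ orthogonal to all $v_{i,l}$ and $e_j$. So $\psi_0$ and its gradient vanish on the graph. Integrating from $(\xi,\gamma(\xi))$ to $(\xi,y)$ gives $\psi_0\ge\frac38\rho^2$ and $\|\nabla\psi_0\|\le\frac54\rho$.

*The mask.* Where $K\psi_0\le1$, the last two bounds give $\|\nabla\psi_0\|\le Cw$. Hence the $q$th derivative of $S(K\psi_0)$ has norm at most $Cw^{-q}$ for $q\le3$.

Where $\sigma_i^2+\dots+\sigma_m^2\le1$, this sum has gradient norm at most $C/b$, and its higher derivatives are diagonal with entries at most $Cb^{-q}$. Elsewhere $\chi_i$ vanishes. So the $q$th derivative of $\chi_i$ has norm at most $Cb^{-q}\le Cw^{-q}$.

The $i$th summand of (19) is supported where $|t_{i-1}|\ge b/4$ and $|t_i|,\dots,|t_m|\le3b/16$. These closed sets are pairwise disjoint. Consequently $|\Pi|\le2\kappa bw\le1$, which shows that $K\psi_0\le1$ implies $f\le3$. For $q=2,3$, the $q$th derivative of $\Pi/K$ has norm at most $C\kappa bw^{3-q}\le1/8$.

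*The function $\psi$.* The mask vanishes near the graph of $\gamma$, and $\nabla^2\psi$ is within $1/4$ of the Hessian of $\frac12\|y\|^2$. Integrating as before gives
$$\psi\ge\tfrac38\rho^2,\qquad\|\nabla_y\psi\|\ge\tfrac34\rho,\qquad\|\nabla_\xi\psi\|\le\tfrac14\rho .$$
Thus $\mathcal M$ is the graph of $\gamma$, and (H2) holds. Since $\varphi$ does not depend on $y$, we also obtain (20) and
$$\|\nabla\varphi\|\le\|\nabla_\xi f\|+\tfrac13\|\nabla_yf\|\le\tfrac43\|\nabla f\|.$$

*The slope.* Both partial derivatives of $\Gamma$ are nonpositive, and $\partial_{t'}\Gamma=-S(|t|)\theta'(t')$. If $|t_i|<b$ for some $i<m$, the first such index satisfies $\partial\varphi/\partial t_i\le-\kappa b$. Otherwise $|t_{m-1}|\ge b$ and $\partial\varphi/\partial t_m=-\kappa b\,\theta'(bt_m)$, which equals $-\kappa b$ when $|t_m|\le1/b$. In both cases $\|\nabla f\|\ge\frac34\kappa b>\epsilon$. $\square$

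We start at $x_0=(0,y_0)$ with $\|y_0\|\le1$, and measure progress along the ramp by
$$\tau_k=\min\Big\{1/b,\ \max_{j\le k}|t_m(x_j)|\Big\},\qquad\Delta_k=\tau_k-\tau_{k-1}.$$
An index $k$ is a *jump* if $\Delta_k\ge3h$. The next lemma assumes nothing about the acceptance rule.

**Lemma 6.** For every method, the vectors $u_i,v_{i,l},e_j$ can be chosen so that $\psi(x_0)=\frac12\|y_0\|^2$ and the following holds. If an iterate $x_T$ with $\|g_T\|\le\epsilon$ occurs among the first $Q$ queries, then:

**(i)** There are indices $k_1<\dots<k_m<T$ with $f_{k_i}\le3$ and $k_{i+1}-k_i\ge\ell/2$.

**(ii)** $\tau_{k_m}=0$ and $\tau_T=1/b$.

**(iii)** Every jump $k\le T$ satisfies $f_k\ge\kappa^2Kh^4/3$ and $\|g_k\|\ge\kappa K(h^3\Delta_k)^{1/2}/3$.

*Proof.* We fix the vectors during the run. Each is chosen orthogonal to those already fixed and to all queries so far, including the current one. Vectors left at the end are fixed in the same way. There is enough room if $n_*\ge2(m+mL+K/b)+2$.

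At each query, every coordinate whose vector was not fixed earlier is therefore zero. In particular, $\psi(x_0)=\frac12\|y_0\|^2$. Since $f$ is a known function of $\|y\|^2$ and the coordinates, its value at a query is determined without fixing anything. The same is true of $\psi_0$.

At an iterate $x$, suppose that $u_1,\dots,u_I$ are the vectors $u_i$ fixed before this query. We apply three rules.

1. For each $i\le\min\{I,m-1\}$, fix the first unfixed vector among $v_{i,1},\dots,v_{i,L}$, if there is one.
2. If $I<m$, $|t_I|\ge b/4$ and $K\psi_0(x)\le1$, fix $u_{I+1}$.
3. If $I=m$, fix every unfixed $e_j$ with $(j-1)h<|t_m|$.

We claim that, near $x$, the formula for $f$ does not involve any coordinate that remains unfixed.

If $y_{i,l}$ remains unfixed, the coordinate controlling its switch is zero at $x$. If $z_j$ remains unfixed, then $|t_m|\le(j-1)h$. In both cases the corresponding summand of (18) vanishes near $x$. Every switch controlled by an unfixed coordinate also vanishes near $x$. This proves the claim for $\psi_0$ and the $\chi_i$, which is enough when $I=m$.

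Now let $I<m$. The summands of (17) and (19) with $i\ge I+2$ vanish near $x$, as does the bracket in (17). Also $\chi_{I+1}=1$ there. The only remaining dependence of $\varphi+\Pi$ on $t_{I+1},\dots,t_m$ is through
$$-\kappa b\,S(|t_I|/b)\,\big(1-S(K\psi_0)\big)\,t_{I+1}.$$
This vanishes near $x$ unless rule 2 applies, and in that case $u_{I+1}$ has been fixed. The claim follows. All answers are therefore independent of later choices, and they are the true answers for the final $f$.

By Lemma 5, $|t_m(x_T)|>1/b$. Hence all the $u_i$ were fixed at iterates $k_1<\dots<k_m<T$, and (ii) holds. Rule 2 and Lemma 5 give $f_{k_i}\le3$.

Suppose that $i<m$ and $k_i<k\le k_i+L$. By rule 1, $y_{i,L}=0$ at $x_k$. If $|t_i|\ge b/4$ there, then $\sigma_i=1$, so the same coordinate of $\gamma(\xi)$ equals $a_L$. By (20), $K\psi_0(x_k)\ge\frac38Ka_L^2>1$. So rule 2 cannot fix $u_{i+1}$ at $x_k$. Thus $k_{i+1}-k_i\ge L+1\ge\ell/2$, which proves (i).

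Finally, let $k$ be a jump. The interval $[\tau_{k-1},\tau_k]$ contains at least $\Delta_k/h-2\ge\Delta_k/(3h)$ intervals of the form $[(j-1)h,jh]$. For each of them, $e_j$ was unfixed before $x_k$, so $z_j(x_k)=0$. The same coordinate of $\gamma(\xi)$ is $\kappa h^2$. Hence $\rho^2\ge\kappa^2h^3\Delta_k/3\ge\kappa^2h^4$, and (20) gives (iii). $\square$

We can now prove the lower bounds.

**Theorem 2.** Let $0<\epsilon\le\epsilon_0$, $K\ge\epsilon^{-2}$, $a\in[0,1/2]$ and $n\ge2Q+n_*$. For each method of one of the kinds below, there are a starting point and a $C^\infty$ function $f=\varphi+K\psi$ that satisfy (H1) and (H2) with $\Lambda=2$ and $\psi(x_0)=a$, and that have the following property. If the method reaches $\|g_T\|\le\epsilon$ within $Q$ queries, then:

**(a)** For a method with increments at most $H\in[0,\infty]$,
$$T\ge c\Big(\epsilon^{-1}\big(K/(1+H)\big)^{1/4}+\epsilon^{-2}\ell\Big).$$

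**(b)** For a method with $f_{k+1}\le W_k$, and in particular for NATR with any matrices $B_k$ and any radii,
$$T\ge c\,\epsilon^{-1}\big(K/(1+\nu)\big)^{1/4}.$$

**(c)** For a method with $f_{k+1}\le C_k$, where $C_k$ is given by (6) or (7),
$$T\ge c\,\epsilon^{-1}\min\{K^{1/4},e^{c/\epsilon^2}\}.$$

**(d)** For a trust region method satisfying (3) and (4) with $C_k=f_k$ and $\|B_k\|\le C_BK$,
$$T\ge c\,K^{1/3}\epsilon^{-4/3}.$$

The constant $c>0$ is absolute in (a) and (b). It depends only on $\eta,N$ in (c), and only on $c_*,\mu,C_B$ in (d).

*Proof.* Take $\|y_0\|^2=2a$, so that $f_0\le K$. For every $h$, Lemma 6(i) gives
$$T\ge(m-1)\ell/2\ge c\,\epsilon^{-2}\ell.\tag{21}$$

Suppose that the acceptance rule forces $f_k\le U$ for all $k>k_m$, where $U\ge3$ does not depend on $h$. Choose $h=\min\{1,(4U/(\kappa^2K))^{1/4}\}$. If $h<1$, Lemma 6(iii) excludes jumps, so $T\ge1/(3bh)$ by (ii). If $h=1$, then $K/U\le4/\kappa^2$ and we use (21). In both cases,
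$$T\ge c\,\epsilon^{-1}(K/U)^{1/4}.\tag{22}$$
For (a)–(c), it remains to find $U$.

(a) Since $f_{k_m}\le3$, take $U=3+H$ and combine (21) with (22). For $H=\infty$, (21) suffices.

(b) Since $n_{k+1}\le n_k+1$ and $f_{k+1}\le W_k$, the sequence $W_k$ is nonincreasing. By (8) and $\bar N\le N$, either $W_k=f_k$ or $W_k\le f_{l_k}\le f_k+\nu|f_k|$. Taking $k=k_m$ gives $U=3(1+\nu)$.

(c) Under (6), $C_k$ is nonincreasing, and $(C_{k_i}-3)_+\le\eta\,(C_{k_i-1}-3)_+$ for $i\ge2$. So $U=3+\eta^{m-1}K$ is valid.

Under (7), $F_k:=f_{l_k}$ is nonincreasing, and $F_k-f_{j+1}\ge(1-\eta)(F_k-f_j)$ for $j\ge k$. Hence
$$F_{k+N}\le F_k-(1-\eta)^N(F_k-f_k).$$
We apply this at $k_1,k_{1+N},k_{1+2N},\dots$ and use $k_{i+N}\ge k_i+N$. This gives
$$U=3+\big(1-(1-\eta)^N\big)^{\lfloor(m-1)/N\rfloor}K .$$
For both rules $U\le3+CKe^{-c/\epsilon^2}$, and (22) proves (c).

(d) There is $\beta\in(0,1]$, depending only on $c_*,\mu,C_B$, such that
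$$f_k-f_{k+1}\ge\beta\|g_k\|\min\{\|x_{k+1}-x_k\|,\ \|g_k\|/K\}.\tag{23}$$
Define $h$ by $h^3=864\,b/(\beta\kappa^2K)$. If this value exceeds $b$, then $K\le C\epsilon^{-2}$ and (21) suffices. So assume $h\le b$, and use this $h$ in the construction.

For a jump $k$, put $R_k=\kappa(h^3\Delta_k)^{1/2}/3$. Since $3h\le\Delta_k\le1/b$, we have $\kappa h^2/2\le R_k\le h$. The gradient of $f$ is $4K$-Lipschitz. By Lemma 6(iii), throughout the ball of radius $R_k/8$ around $x_k$,
$$\|\nabla f\|\ge KR_k/2\ge\kappa Kh^2/4>1 .$$
The last inequality follows from the choice of $h$ and $Kb^2\ge1$. So $x_T$ lies outside this ball. The iterate of the next jump, if there is one, also lies outside, because it is at distance at least $3h$ from $x_k$.

The steps from $x_k$ up to the first exit from the ball have total length at least $R_k/8$. By (23), they decrease $f$ by at least
$$\beta KR_k^2/16=6b\Delta_k .$$
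These groups of steps are disjoint for different jumps, and they all come after $x_{k_m}$. Since $f\ge0$ and $f_{k_m}\le3$, the jumps contribute at most $1/(2b)$ to $\tau_T=1/b$. Every other iteration contributes less than $3h$. Therefore
$$T\ge\frac1{6bh}\ge c\,K^{1/3}\epsilon^{-4/3}.\qquad\square$$

Part (c) has no analogue for the max rule, even with $N=1$. When $f_0\ge\max\{2,\epsilon^4K\}$, a method can follow the algorithm of Theorem 1(b) and revisit $x_0$ at every second iteration. This is not a practical algorithm, but it satisfies $f_{k+1}\le f_{l_k}$ and stops in $O(\epsilon^{-2}\ell)$ iterations. Under (6), (7) or (8), the low iterates that every method must make reduce the permitted height irreversibly.

## 5 Conclusion

Among deterministic methods with increments at most $H\ge2$, the optimal complexity in a valley of stiffness $K$ is
$$\Theta\Big(\epsilon^{-1}(K/H)^{1/4}+\epsilon^{-2}\log\frac{\log K}{\log(1/\epsilon)}\Big).$$
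Monotone trust region algorithms have optimal complexity $\Theta(K^{1/3}\epsilon^{-4/3})$. Large increments therefore reduce a polynomial dependence on the stiffness to a doubly logarithmic one, and no choice of model, radius or derivative order can replace them. This suggests that a safeguard should scale with the stiffness of the problem instead of the current value $|f_k|$.

These are worst-case statements, and they do not contradict the good numerical performance reported in [14]. The algorithm uses exact Hessians and knowledge of $K$ and $\Lambda$. The lower bounds concern deterministic methods in large dimension that see only $f$. The corresponding tradeoffs for randomized methods, for fixed dimension and for smoother floors are not settled here.

## References

1. M. Ahookhosh, K. Amini, An efficient nonmonotone trust-region method for unconstrained optimization, *Numer. Algorithms* 59 (2012).
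2. Y. Arjevani, O. Shamir, R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, *Math. Program.* 178 (2019).
3. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184 (2020).
4. C. Cartis, Ph. R. Sampaio, Ph. L. Toint, Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization, *Optimization* 64 (2015).
5. R. M. Chamberlain, M. J. D. Powell, C. Lemaréchal, H. C. Pedersen, The watchdog technique for forcing convergence in algorithms for constrained optimization, *Math. Program. Study* 16 (1982).
6. D. Davis, D. Drusvyatskiy, L. Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, arXiv:2409.19791.
7. N. Y. Deng, Y. Xiao, F. J. Zhou, Nonmonotonic trust region algorithm, *J. Optim. Theory Appl.* 76 (1993).
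8. A. Ding, T. H. Tran, L. N. Vicente, Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization, arXiv:2609.11567.
9. I. M. Gelfand, M. L. Tsetlin, The principle of nonlocal search in automatic optimization systems, *Dokl. Akad. Nauk SSSR* 137 (1961).
10. F. Goyens, G. N. Grapiglia, Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints, arXiv:2601.02134.
11. G. N. Grapiglia, E. W. Sachs, A generalized worst-case complexity analysis for non-monotone line searches, arXiv:1911.06072.
12. L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM J. Numer. Anal.* 23 (1986).
13. F. Jarre, On Nesterov's smooth Chebyshev–Rosenbrock function, *Optim. Methods Softw.* 28 (2013).
14. A. Kamandi, K. Amini, A new nonmonotone adaptive trust region algorithm, arXiv:1902.06209.
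15. A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
16. J. Nocedal, S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, 2006.
17. Q. Rebjock, N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, arXiv:2303.00096.
18. H. Zhang, W. W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, *SIAM J. Optim.* 14 (2004).
19. X. S. Zhang, J. L. Zhang, L. Z. Liao, An adaptive trust region method and its convergence, *Sci. China Ser. A* 45 (2002).
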